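# Identifying Hidden Causal Graphs from a Single Sensor via Polynomial Chaos Expansions

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear causal model with constant weights reveals a hidden variable only if that variable reaches the sensors along at least two separate routes. We show that this barrier disappears when the weights are polynomial chaos expansions in $d$ measured operating parameters. For non-Gaussian noise and almost all expansion coefficients, any nonempty set of sensors, even a single one, determines the number of upstream variables and their total effects. If no node has fan-out above $d$, the sensors determine the entire upstream graph as the unique smallest explanation of the data. This holds for any number of hidden confounders, mediators and feedback loops, and the bound is sharp for first-order expansions. We also characterize which edge functions are determined. For acyclic graphs of fan-out $s$ and a suitable expansion order, $\Theta(\log s)$ parameters are necessary and sufficient, whatever the size of the graph.

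## 1 INTRODUCTION

Most internal variables of an industrial plant have no sensor, and many lie on recycle or control loops. Operating conditions, in contrast, are routinely logged. Cao (2026) models each causal weight as a polynomial chaos expansion (PCE) in these conditions. That work establishes identifiability of a fully observed acyclic graph by applying the argument of Shimizu et al. (2006) at each operating point, and leaves unobserved confounders open. A pointwise argument gains nothing from the variation of the weights. We ask how much of the unmeasured system this variation reveals.

Three lines of work bear on the question. The first treats constant weights through overcomplete independent component analysis (Hoyer et al., 2008; Salehkaleybar et al., 2020). Adams et al. (2021) give graphical conditions for identifying a minimal acyclic model. Dai et al. (2026) characterize distributional equivalence with arbitrary hidden variables and cycles. They show that a graph is equivalent to one with fewer nodes unless every nonempty set of hidden nodes has two children outside it. With one sensor, no hidden node survives this reduction.

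The second line lets weights depend on covariates. Zhou et al. (2022) identify the graph among the observed variables of a Gaussian model, but treat confounding and cycles together only for two variables. Liu et al. (2022; 2024) recover hidden causal variables when the map from those variables to the observations is invertible.

The third line is network identification from partial measurements (van Waarde et al., 2018; Hendrickx et al., 2019). There the graph and the inputs are known. Recovering the weights out of a node requires disjoint paths from its children to the sensors.

Our results need none of these requirements on sensor coverage. They rest on the fact that an edge has bounded polynomial degree, while degrees add along a path. Our contributions are:

1. **Hidden variables from one sensor.** One operating parameter suffices to count all upstream variables and recover their total effects.
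2. **The whole graph, with feedback.** With $d$ parameters, every graph of fan-out at most $d$ is generically identified. A graphical criterion says exactly which edge functions are identified.
3. **The number of parameters needed.** Fan-out $d$ is the exact limit for first-order expansions. At higher orders, the requirement for directed acyclic graphs (DAGs) is logarithmic in the fan-out.

Section 2 describes the model and a selection rule. Section 3 states the results, Section 4 applies them to a reactor graph, and Section 5 concludes. The Appendix contains the proofs.

## 2 METHODOLOGY

### 2.1 PROBLEM FORMULATION

The operating parameter $\xi\in\mathbb R^d$, $d\ge1$, is observed and has a law $\mu_\xi$ with a density. For $N\ge1$, let $R_N$ be the space of real polynomials in $\xi$ of total degree at most $N$. Its dimension is $P=\binom{N+d}{d}$. Every chaos basis truncated at total degree $N$ spans $R_N$ (Xiu & Karniadakis, 2002).

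A **model of order $N$** has a finite directed graph $G=(V,E)$ without self-loops, a nonempty set $O\subseteq V$ of sensors, and equations

$$X_i=\sum_{j\to i}b_{ij}(\xi)X_j+\epsilon_i,\qquad b_{ij}\in R_N. \tag{1}$$

The noises are centered, mutually independent, independent of $\xi$, and have all moments finite. Cycles are allowed, provided $\det(I-B(\xi))\not\equiv0$ for $B=(b_{ij})$. We write $\theta\in\mathbb R^{|E|P}$ for the PCE coefficients and $\mathrm{ch}(j)$ for the children of $j$.

Nodes outside $O$ are hidden, and their number is unknown. Two models are **equivalent** if they give the same law of $(X_O,\xi)$. Graph isomorphisms must fix $O$ pointwise. One graph is **smaller** than another if it has fewer nodes, or equally many nodes and fewer edges.

### 2.2 TOTAL-EFFECT REPRESENTATION

The total effect of node $k$ on the sensors is the vector of rational functions $y_k=[(I-B)^{-1}]_{O,k}$. Writing $e_o$ for the unit vectors of $\mathbb R^O$, we have

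$$X_O=\sum_{k\in V}y_k(\xi)\,\epsilon_k,\qquad y_j=\mathbf 1_{j\in O}\,e_j+\sum_{i\in\mathrm{ch}(j)}b_{ij}\,y_i. \tag{2}$$

We recover the $y_k$ from the first identity, using cumulants. The second identity is a linear relation among them with coefficients in $R_N$. The main difficulty is to exclude other such relations, which could describe a different graph.

### 2.3 GRAPH SELECTION

For estimation, suppose $\mu_\xi$ is known, and fix a class $\mathcal C$ of graphs, a constant $C$ and a point $\xi_0$. Call a model of order $N$ *bounded* if
$$\|\theta\|\le C,\qquad |\det(I-B(\xi_0))|\ge 1/C,\qquad \mathbb E\exp(\epsilon_k^2/C^2)\le2\ \text{ for all }k.$$
Let $D(Q,Q')$ be the $L^2$ distance between the characteristic functions of two laws, under the standard Gaussian measure.

Given $m$ i.i.d. samples of $(X_O,\xi)$ and $\delta\in(0,1)$, put $\tau=(1+\sqrt{2\ln(1/\delta)})/\sqrt m$. Select a smallest graph $\hat G\in\mathcal C$ that carries a bounded model within distance $\tau$ of the empirical law.

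## 3 THEORETICAL ANALYSIS

### 3.1 ASSUMPTIONS AND PRELIMINARIES

The true model satisfies the following assumptions throughout. Competing models, marked by primes, need not satisfy them and need not be generic.

**Assumption 1** (Relevance). *Every hidden node has a directed path to $O$.*

**Assumption 2** (Noise). *No $\epsilon_k$ is Gaussian or constant.*

"For almost every $\theta$" means outside a Lebesgue-null set depending only on $(G,O,d,N)$.

**Definition 1** (Identification). *$G$ is identified in $\mathcal C$ if the following holds for almost every $\theta$ and all noises satisfying Assumption 2. Every graph in $\mathcal C$ that carries an equivalent model of order $N$ is isomorphic to $G$ or larger than $G$.*

Minimality is needed because one can always add zero edges or irrelevant nodes.

**Definition 2** (Fan-out and defect). *The fan-out of $j$ is $s_j=|\mathrm{ch}(j)|+\mathbf 1_{j\in O}$. Let $r_j$ be the rank over $\mathbb R(\xi)$ of the vectors $y_i$, $i\in\mathrm{ch}(j)$, together with $e_j$ if $j\in O$. The defect of $j$ is $\nu_j=s_j+1-r_j$. The fan-out and defect of a model are the maxima over its nodes.*

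If $y_j\neq0$, then $1\le\nu_j\le s_j$. More sensors can lower the defect, and a fully observed model has defect one. For hidden $j$ and generic weights, $r_j$ is the largest number of vertex-disjoint paths from $\mathrm{ch}(j)$ to $O$ (see Dai et al., 2026, Lemma 2).

### 3.2 IDENTIFIABILITY OF HIDDEN CAUSAL STRUCTURES

**Theorem 1** (Nodes and total effects). *For almost every $\theta$, every equivalent model, of any order, has at least $|V|$ nodes. If it has exactly $|V|$, there are a bijection $\pi:V\to V'$ and nonzero constants $\lambda_k$ such that $y'_{\pi(k)}=\lambda_ky_k$.*

**Theorem 2** (Graph and edge functions). *For almost every $\theta$, the following statements hold.*

1. *Let an equivalent model of order $N$ have $|V|$ nodes and defect at most $d$. Then $\pi$ fixes $O$ and maps every edge of $G$ to an edge of $G'$. If $E\ne\emptyset$, some $b'_{ij}$ has degree exactly $N$.*
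2. *If $G$ has fan-out at most $d$, it is identified in the class of all directed graphs.*
3. *Suppose the true model has defect at most $d$. Among equivalent models of order $N$ on $G$, match nodes by $\pi$ and rescale the hidden variables so that their $\lambda_k$ equal one. The edge functions leaving $j$ are the same in all these models if and only if:*
   - *no hidden child $k$ of $j$ has $\mathrm{ch}(k)\subseteq\mathrm{ch}(j)$, and*
   - *no two hidden children of $j$ have the same node as their only child.*

Theorem 1 and part 1 can be applied in both directions, starting with the model of higher order. Hence two generic models of defect at most $d$ are equivalent only if their graphs are isomorphic, even when their sizes and orders are unknown.

### 3.3 THE NUMBER OF OPERATING PARAMETERS

For DAGs, a higher expansion order reduces the required number of parameters exponentially.

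**Theorem 3** (Logarithmically many parameters). *If $\min(d,N)\ge26\ln(s+1)$, every DAG of fan-out at most $s$ is identified in the class of such DAGs. In particular, if $\min(d,N)\ge26\ln(n+1)$, every DAG on $n$ nodes is identified among all DAGs.*

**Theorem 4** (Lower bounds). *Suppose that $s\ge2^d$, or that $N=1$ and $s\ge d+1$. There are two non-isomorphic DAGs with one sensor, fan-out $s$, and equal numbers of nodes and edges, such that almost every model of order $N$ on either has an equivalent model of order $N$ on the other.*

Thus the bound in part 2 of Theorem 2 is optimal for $N=1$. Let $d^*(s)$ be the least $d$ for which some order $N$ identifies all DAGs of fan-out at most $s$ within that class. Then

$$\log_2s<d^*(s)\le\lceil26\ln(s+1)\rceil .$$

**Remark (role of the hypotheses).** Theorem 1 fails for Gaussian noise. If a sensor has $P+1$ hidden parents, all of them roots, they contribute a positive semidefinite quadratic form in the $P$ basis polynomials to its conditional variance. This form is a sum of $P$ squares, so $P$ parents suffice.

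The bound on a competitor's order is also needed. The chain $2\to1\to o$ is equivalent to $2\to o\leftarrow1$ with an edge of degree $2N$.

Independent Gaussian measurement error is harmless, even if its covariance depends on $\xi$, because the proofs use only high-order cumulants.

### 3.4 FINITE-SAMPLE GUARANTEE

**Corollary 1.** *Suppose $G\in\mathcal C$ is identified in $\mathcal C$, and the true model is bounded with $\theta$ outside the exceptional set. There is a $\Delta>0$, independent of $m$ and $\delta$, such that $\hat G\cong G$ with probability at least $1-\delta$ whenever*
$$m>4\big(1+\sqrt{2\ln(1/\delta)}\big)^2/\Delta^2 .$$

The gap $\Delta$ depends on the model and comes from compactness. We give no explicit bound on it and do not claim that $\hat G$ can be computed efficiently.

## 4 APPLICATION TO A REACTOR GRAPH

Table 2 of Cao (2026) reports a graph on nine variables, with $d=3$ operating parameters and the edges

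$$1\to2,3,4;\quad 2\to5,7;\quad 3\to4,6;\quad 4\to7;\quad 5\to8;\quad 6\to9;\quad 7\to9.$$

Consider model (1) on this graph, and measure only $X_8$ and $X_9$. With constant weights, nodes $4,5,6,7$ cannot be detected, since each has one child.

With generic PCE weights of any order $N\ge1$, the fan-out is $3=d$, so Theorem 2 identifies the graph among all directed graphs. Every node also meets both conditions of part 3. The two sensors therefore determine the seven hidden nodes, all eleven edges and all eleven edge functions, up to the names and units of the hidden variables. This is a statement about the model; we have not analyzed the plant data.

## 5 CONCLUSION

Measured operating parameters can take the place of sensors. The number of parameters needed to identify a hidden graph is controlled by its fan-out, regardless of its size or depth. Our results require exact finite expansions with generic coefficients. Sparse expansions, quantitative stability under truncation, efficient estimation, and a logarithmic bound for cyclic graphs remain open.

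## REFERENCES

- J. Adams, N. Hansen, K. Zhang. Identification of partially observed linear causal models: Graphical conditions for the non-Gaussian and heterogeneous cases. *NeurIPS*, 2021.
- L. Cao. Learning dynamic causal graphs under parametric uncertainty via polynomial chaos expansions. 2026.
- H. Dai, I. Albrecht, P. Spirtes, K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning. arXiv:2603.04780, 2026.
- R. Fröberg, G. Ottaviani, B. Shapiro. On the Waring problem for polynomial rings. *PNAS*, 2012. arXiv:1112.1371.
- A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, A. Smola. A kernel two-sample test. *JMLR*, 2012.
- J. Harris. *Algebraic Geometry: A First Course*. Springer, 1992.
- J. Hendrickx, M. Gevers, A. Bazanella. Identifiability of dynamical networks with partial node measurements. *IEEE Trans. Automatic Control*, 2019.
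- P. Hoyer, S. Shimizu, A. Kerminen, M. Palviainen. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *Int. J. Approximate Reasoning*, 2008.
- Y. Liu et al. Identifying weight-variant latent causal models. arXiv:2208.14153, 2022.
- Y. Liu et al. Identifiable latent polynomial causal models through the lens of change. *ICLR*, 2024.
- J. Marcinkiewicz. Sur une propriété de la loi de Gauss. *Math. Z.*, 1939.
- D. Newman, M. Slater. Waring's problem for the ring of polynomials. *J. Number Theory*, 1979.
- S. Salehkaleybar, A. Ghassami, N. Kiyavash, K. Zhang. Learning linear non-Gaussian causal models in the presence of latent variables. *JMLR*, 2020.
- S. Shimizu, P. Hoyer, A. Hyvärinen, A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 2006.
- H. van Waarde, P. Tesi, M. K. Camlibel. Necessary and sufficient topological conditions for identifiability of dynamical networks. arXiv:1807.09141, 2018.
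- D. Xiu, G. Karniadakis. The Wiener–Askey polynomial chaos for stochastic differential equations. *SIAM J. Sci. Comput.*, 2002.

## A APPENDIX

We repeatedly use the fact that a matrix depending rationally on real parameters has its maximal rank outside a proper algebraic set. One example therefore proves a generic lower bound on rank.

Several examples use a **forest specialization**. For each hidden node, keep the first edge of a shortest path to $O$, and set all other weights to zero. Each node $k$ then has a unique path to a sensor $o(k)$. Its total effect is $e_{o(k)}$ times the product of the weights on that path.

### A.1 PROOF OF NODE IDENTIFIABILITY (THEOREM 1)

Here "proportional" means equal up to a real constant factor. The following lemma is a version of the classical independence of high powers (Newman & Slater, 1979).

**Lemma 1.** *Let $f_1,\dots,f_K$ be nonzero, pairwise non-proportional real rational functions. Then $f_1^r,\dots,f_K^r$ are linearly independent over $\mathbb R$ for all large $r$.*

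*Proof.* No ratio $f_k/f_l$ with $k\ne l$ is constant. We can thus choose a point and a directional derivative $\partial$ such that all $f_k$ are finite and nonzero there and the numbers $a_k=\partial f_k/f_k$ are distinct. At that point, $\partial^p(f_k^r)/(r^pf_k^r)\to a_k^p$ as $r\to\infty$. The rescaled Wronskian tends to a nonzero Vandermonde determinant. ∎

**Step 1: The true total effects are distinct.** In the forest specialization, give the edge leaving hidden node $k$ the weight $\xi_1-a_k$, with distinct constants $a_k$. The $y_k$ are then nonzero and pairwise non-proportional. The coefficients of $\det(I-B)y_k$ are polynomial in $\theta$, so the same holds for almost every $\theta$.

**Step 2: Each occurs in every equivalent model.** Equivalent models have the same conditional cumulants for $\mu_\xi$-almost every $\xi$. As $\mu_\xi$ has a density, for every $r$ we obtain an identity of rational functions of $(t,\xi)\in\mathbb R^O\times\mathbb R^d$:

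$$\sum_{k\in V}\kappa_r(\epsilon_k)\langle t,y_k\rangle^r=\sum_{l\in V'}\kappa_r(\epsilon'_l)\langle t,y'_l\rangle^r .$$

Group the nonzero functions $\langle t,y_k\rangle$ and $\langle t,y'_l\rangle$ into proportionality classes. If some $y_k$ were proportional to no nonzero $y'_l$, Lemma 1 would give $\kappa_r(\epsilon_k)=0$ for all large $r$. The moment series of $\epsilon_k$ would then be the entire function $\exp q$ for a polynomial $q$.

Marcinkiewicz's theorem (1939) states that a characteristic function which is the exponential of a polynomial belongs to a Gaussian or constant law. This contradicts Assumption 2. So every $y_k$ has a partner, and by Step 1 the partners are distinct. ∎

### A.2 LOW-DEGREE RELATIONS AMONG TOTAL EFFECTS

Let $V_+$ be the set of nodes with children. It contains all hidden nodes. For each sensor $o\in V_+$, introduce a new symbol $o^*$ and put $y_{o^*}=e_o$. For a childless sensor put $o^*=o$, since already $y_o=e_o$. Then
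$$V^*=V_+\sqcup\{o^*:o\in O\}$$
contains $V$. For $k\in V_+$, the *family* $\mathrm{fam}(k)$ consists of $k$, its children, and $k^*$ if $k\in O$.

For $T\subseteq V^*$, let $Y_T$ be the matrix with columns $y_k$, $k\in T$. Let $\nu(T)$ be its nullity when the edge weights are independent indeterminates. This is at most its nullity over $\mathbb R(\xi)$ in any model on $G$. A **relation on $T$** is a tuple $c\in R_N^T$ with $\sum_kc_ky_k=0$.

For a vector $z$ and $k\in V_+$, write $\bar z_k=z_k-\mathbf 1_{k\in O}z_{k^*}$. Define

$$K_0=\{k\in V_+:\mathrm{fam}(k)\subseteq T\},\qquad K_v=\{k\in V_+:\mathrm{ch}(k)=\mathrm{fam}(k)\setminus T=\{v\}\}\quad(v\in V\setminus T).$$

Choose any anchor $k_v$ in each nonempty $K_v$. For $w\in\mathbb R^T$, consider the following affine functions of a numerical weight vector $\beta\in\mathbb R^E$:

$$\bar w_k-\sum_{i\in\mathrm{ch}(k)}w_i\beta_{ik}\quad(k\in K_0),\qquad\quad \bar w_l\,\beta_{vk_v}-\bar w_{k_v}\beta_{vl}\quad(l\in K_v\setminus\{k_v\}). \tag{3}$$

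List them as $g_1^w,\dots,g_h^w$, where $h=h(T)$. Each is linear in $w$.

Call $w$ *admissible* if all $w_k$, and all $\bar w_k$ that are defined, are nonzero. For admissible $w$, each function in (3) contains a variable that occurs in no other. Their linear parts are therefore independent.

**Lemma 2.** *Let $\nu(T)\le d$. Then $h\le d$. For almost every $\theta$, every relation $c$ on $T$ and every $w\in\mathbb R^T$, the polynomials*
$$\langle w,c(\xi)\rangle,\ g_1^w(b(\xi)),\ \dots,\ g_h^w(b(\xi))$$
*are linearly dependent over $\mathbb R$.*

The proof constructs $P-h$ common zeros of these polynomials that impose independent conditions on $R_N$. It adapts the classical fact that a general hyperplane section of an irreducible nondegenerate variety is nondegenerate (Harris, 1992).

*Proof.* Write $\nu=\nu(T)$.

**Step 1: A set of weights of codimension $\nu$.** Consider pairs $(z,\beta)\in(\mathbb R\setminus\{0\})^{V^*}\times\mathbb R^E$ satisfying

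$$\bar z_k=\sum_{i\in\mathrm{ch}(k)}\beta_{ik}z_i\qquad(k\in V_+). \tag{4}$$

Solve each equation for one chosen weight leaving $k$. The solutions are then parametrized by $w=z_T$ and by a vector $u$ consisting of the other coordinates of $z$ and the other weights. We have $\beta=\gamma_w(u)$ for a rational map $\gamma$, and $u$ has $|E|+|O|-|T|$ coordinates.

View $\beta$ also as a matrix. If $\det(I-\beta)\ne0$, comparison with (2) shows that (4) is equivalent to

$$z_k=\langle t,y_k(\beta)\rangle\quad(k\in V^*),\qquad t=(z_{o^*})_{o\in O}. \tag{5}$$

Call $(w,u)$ *regular* if all $z_k\ne0$, $\det(I-\beta)\ne0$, and $Y_T(\beta)$ has rank $|T|-\nu$. Regular points form a Zariski-open set. It is nonempty: take generic $\beta$ and $t$ in (5) and use Assumption 1. Fix an admissible $w$ for which $U=\{u:(w,u)\text{ is regular}\}$ is nonempty.

At $u\in U$, a kernel vector of $d\gamma_w$ corresponds to a solution $\dot z$ of the linear system (4), at the same $\beta$, with $\dot z_T=0$. By (5), these solutions correspond to the left kernel of $Y_T(\beta)$, of dimension $|O|-|T|+\nu$. Hence $d\gamma_w$ has rank $|E|-\nu$ on $U$.

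**Step 2: Its affine hull.** We claim that the affine functions vanishing on $F=\gamma_w(U)$ are exactly the linear combinations of (3). The functions (3) vanish on $F$ by (4).

Conversely, let $\ell=\ell_0+\sum\ell_{ik}\beta_{ik}$ vanish on $F$. By rationality it vanishes on all solutions of (4) with $z_T=w$. For fixed $z$, the vectors $\beta_{\cdot k}$ range independently over the hyperplanes (4). So there are numbers $m_k(z)$ with

$$\ell_{ik}=m_k(z)z_i\quad(i\in\mathrm{ch}(k)),\qquad \ell_0+\sum_km_k(z)\bar z_k=0. \tag{6}$$

Consider $k$ with $\ell_{\cdot k}\ne0$. If $k$ has at least two children, the ratios of their $z$-coordinates are constant, which forces $\mathrm{ch}(k)\subseteq T$. Two cases remain:

- $\mathrm{ch}(k)\subseteq T$, and $m_k$ is a nonzero constant;
- $\mathrm{ch}(k)=\{v\}$ with $v\notin T$, and $m_k=\ell_{vk}/z_v$.

The last equation in (6) is now an identity of Laurent polynomials in the coordinates outside $T$. If $\bar z_k$ involved such a coordinate $z_x$, the monomial $z_x$ or $z_x/z_v$ would occur in the $k$th term and in no other. This is impossible, so $k$ belongs to $K_0$ or to $K_v$. Comparing the remaining coefficients gives

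$$\ell_0+\sum_{k\in K_0}m_k\bar w_k=0,\qquad\sum_{k\in K_v}\ell_{vk}\bar w_k=0\quad\text{for each }v.$$

These equations place $\ell$ in the span of (3), proving the claim. The affine hull of $F$ thus has codimension $h$. Its direction space contains the image of $d\gamma_w$, so $h\le\nu\le d\le P-1$.

**Step 3: Interpolation.** Take points $\xi^1,\dots,\xi^P$ at which interpolation in $R_N$ is unique, with Lagrange basis $\Lambda_1,\dots,\Lambda_P$. For $p\le P-h$ take $f^p=\gamma_w(u^p)$ with $u^p\in U$. For $p>P-h$ take any $f^p\in\mathbb R^E$. Set $b=\sum_pf^p\Lambda_p\in R_N^E$. We claim these data can be chosen so that

$$\operatorname{im}db(\xi^p)+\operatorname{im}d\gamma_w(u^p)=\mathbb R^E\qquad\text{for all }p\le P-h. \tag{7}$$

The data range over a nonempty Zariski-open subset of a Euclidean space, and each condition in (7) is Zariski-open. By symmetry, it suffices to satisfy the condition for $p=1$.

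Since $R_N$ contains the affine functions,
$$I_d=\sum_{p\ge2}(\xi^p-\xi^1)\nabla\Lambda_p(\xi^1)^\top.$$
We may therefore order $\xi^2,\dots,\xi^P$ so that the last $\nu$ gradients $\nabla\Lambda_p(\xi^1)$ are independent.

Fix $u^1\in U$ and put $u^p=u^1$ for $p\le P-\nu$. Choose the next $\nu-h$ values $f^p\in F$ so that the differences $f^p-f^1$, together with $\operatorname{im}d\gamma_w(u^1)$, span the direction space of the affine hull of $F$. Choose the last $h$ values to extend this span to $\mathbb R^E$. Then

$$db(\xi^1)=\sum_{p>P-\nu}(f^p-f^1)\nabla\Lambda_p(\xi^1)^\top$$

has all these differences in its image. This proves the claim.

**Step 4: Passage to generic coefficients.** Take data satisfying (7). By the implicit function theorem, for all $(\theta,w)$ in a neighborhood of the constructed pair, the equation $b_\theta(\xi)=\gamma_w(u)$ has a regular solution near each $(\xi^p,u^p)$, $p\le P-h$. Evaluation at these $P-h$ points still imposes independent conditions on $R_N$. The polynomials in $R_N$ vanishing at all of them thus form a space of dimension $h$.

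Each $g_a^w(b_\theta)$ lies in this space by (4). So does $\langle w,c\rangle$ for any relation $c$, because at each point (5) gives
$$\langle w,c\rangle=\Big\langle t,\sum_kc_ky_k\Big\rangle=0.$$
The asserted dependence therefore holds on a nonempty open set of pairs $(\theta,w)$.

After clearing $\det(I-B)$, the relations on $T$ form the kernel of a matrix polynomial in $\theta$. Outside a proper algebraic set, this kernel has a basis rational in $\theta$. Dependence means that the $(h+1)$-minors of the coefficient matrix of our polynomials vanish. These minors are linear in $c$. For each basis element, they are rational in $\theta$, polynomial in $w$, and zero on an open set. They vanish identically. ∎

**Proposition 1.** *For almost every $\theta$, the following hold for every $T$ with $\nu(T)\le d$ and every relation $c$ on $T$.*

- *(a) If $j\in T\cap V$ and $c_j$ is a nonzero constant, then $j\in V_+$ and $\mathrm{fam}(j)\subseteq T$.*
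- *(b) If $c\ne0$, some $c_k$ has degree exactly $N$.*
- *(c) If $h(T)=0$, then $c=0$.*

*Proof.* Part (c) is Lemma 2 with $h=0$.

For the other parts, suppose $g_1,\dots,g_h$ are fixed affine functions with independent linear parts, and $h\le d$. The degree-$N$ parts of the $g_a(b)$ depend linearly and surjectively on $\theta$. The space of forms of degree $N$ has dimension at least $d$, so these parts are independent for almost every $\theta$. We apply this observation to finitely many lists. Fix an admissible $w^0$.

(b) The degree-$N$ parts of the $g_a^w(b)$ are independent at $w^0$, and hence near $w^0$. If all $c_k$ have degree below $N$, Lemma 2 forces $\langle w,c\rangle=0$ for all such $w$. Thus $c=0$.

(a) Suppose $j\notin K_0$. If $j$ belongs to some $K_v$, take it as the anchor. Starting from $w^0$, let the coordinate $w_j$ tend to infinity. Divide by $w_j$ each polynomial in Lemma 2 that involves $w_j$. Then $\langle w,c\rangle/w_j\to c_j$, and the functions (3) behave as follows:

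- a function indexed by a parent $k\in K_0$ of $j$ tends to $-\beta_{jk}$;
- a function indexed by $l\in K_v$, with anchor $j$, tends to $-\beta_{vl}$;
- every other function is unchanged.

Each limit still contains a variable that occurs in no other. After substituting $b$, the limits therefore have independent degree-$N$ parts. Together with the nonzero constant $c_j$, they form an independent list. But a limit of dependent lists is dependent, a contradiction. ∎

### A.3 PROOF OF GRAPH IDENTIFIABILITY (THEOREM 2)

Take an equivalent model of order $N$ with $|V|$ nodes. Label its nodes by $V$ through $\pi$, so that $y'_k=\lambda_ky_k$. We do not yet know that this labeling respects the sensors. Its recursion (2) at $j$ reads

$$\lambda_jy_j-e_o-\sum_{i\in\mathrm{ch}'(j)}\lambda_ib'_{ij}y_i=0, \tag{8}$$

where the term $e_o$ is present only if the competitor observes $j$ as sensor $o$. This is a relation on $T_j=\{j\}\cup\mathrm{ch}'(j)$, enlarged by $o^*$ when that term is present. We have $\nu(T_j)\le\nu'_j\le s'_j$.

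The coefficient at $j$ is the nonzero constant $\lambda_j$, unless $j=o^*$. If $\nu'_j\le d$, Proposition 1(a) therefore gives the alternative

$$j=o\text{ is a childless sensor of }G,\qquad\text{or}\qquad j\in V_+\text{ and }\mathrm{fam}(j)\subseteq T_j. \tag{9}$$

**Part 1.** If $j$ is hidden in the competitor, the second case of (9) holds with $T_j\subseteq V$. The family of a sensor contains a symbol outside $V$. So $j$ is hidden in $G$, and $\mathrm{ch}(j)\subseteq\mathrm{ch}'(j)$. By counting, the two sets of hidden nodes coincide.

Now let the competitor observe $j$ as $o$, so that $j\in O$. In the first case of (9) there is nothing to prove. In the second, the new symbol $j^*$ lies in $T_j$. This forces $j=o$, and again $\mathrm{ch}(j)\subseteq\mathrm{ch}'(j)$.

Finally, Proposition 1(b), applied to (8) at any $j\in V_+$, gives an edge function of degree $N$.

**Part 2.** By Theorem 1, only competitors with $|V|$ nodes need attention. If $s'_j>d$, then $s'_j>s_j$. If $s'_j\le d$, then (9) applies. Its first case gives $s_j=1\le s'_j$, and its second gives
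$$s_j+1=|\mathrm{fam}(j)|\le|T_j|\le s'_j+1.$$
Summing over $j$ yields $|E'|\ge|E|$. Equality forces $s'_j=s_j\le d$ for all $j$, and part 1 then gives $G'\cong G$.

**Part 3.** Here $G'\cong G$, and we first check that part 1 applies, although the competitor's weights may be special. For $T\subseteq V$, let $\rho(T)$ be the rank of $Y_T$ with indeterminate weights. For almost every $\theta$, this is its rank over $\mathbb R(\xi)$. Regard $\pi$ as a permutation of the nodes of $G$. Specialization cannot increase rank, so
$$\rho(T)=\operatorname{rank}Y'_{\pi(T)}\le\rho(\pi(T)).$$
Summing over all $T$ forces equality throughout. By (2), $r_j$ is the rank of the columns indexed by $\{j\}\cup\mathrm{ch}(j)$. The competitor therefore has the same defect as the true model. By part 1, $\pi$ is an isomorphism, and after relabeling $E'=E$.

Replacing a hidden $X'_k$ by $\lambda_kX'_k$ makes its factor equal to one. A childless sensor has $\lambda_o=1$ directly. For any other sensor, subtract the true recursion from (8). This gives a relation on $\{o\}\cup\mathrm{ch}(o)$ with coefficient $\lambda_o-1$ at $o$. That set has nullity at most $d$ and omits $o^*$, so $\lambda_o=1$ by Proposition 1(a).

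Consequently $(b'_{ij}-b_{ij})_i$ is a relation on $T=\mathrm{ch}(j)$, and $\nu(T)\le d$. The two conditions in the theorem say exactly that $h(T)=0$. Proposition 1(c) then gives uniqueness.

If a condition fails, there is a nonzero relation $c$ on $\mathrm{ch}(j)$. It is either the recursion (2) at the hidden child $k$, or $b_{vk}y_l-b_{vl}y_k=0$ for hidden children $k,l$ with sole child $v$. Replace $b_{ij}$ by $b_{ij}+\eta c_i$, with $\eta\neq0$ small enough that $\det(I-B)\not\equiv0$. The same vectors $y_k$ still solve (2). Keeping the noises gives an equivalent model with all $\lambda_k=1$ and different edge functions leaving $j$. ∎

### A.4 PROOF OF THE LOGARITHMIC BOUND (THEOREM 3)

For $S\subseteq V$, let $W_S$ be the real vector space $\sum_{k\in S}y_kR_N$. Its dimension is at most $|S|P$.

**Step 1: A packing bound.** We show that for almost every $\theta$,

$$y_iR_N\not\subseteq W_S\qquad\text{whenever }|S|\le s\text{ and }i\notin S. \tag{10}$$

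Put $T=S\cup\{i\}$. It suffices to find one $\theta$ with $\dim W_T>|S|P$.

Let $d_0=\min(d,N)$ and $L=\lfloor N/d_0\rfloor$. In the forest specialization, give the edge leaving hidden node $k$ the weight $\xi^{\alpha_k}\in R_N$. Take the $\alpha_k$ independent and uniform on $\{0,L\}^{d_0}\times\{0\}^{d-d_0}$. Then $y_k=\xi^{a_k}e_{o(k)}$, where $a_k$ is the sum of the exponents on the path from $k$. Each $y_kR_N$ has a basis of $P$ vector monomials. Hence
$$\dim W_T\ge|T|P-\sum_{\{k,l\}\subseteq T}J_{kl},$$
where $J_{kl}$ counts the monomials shared by two distinct nodes.

If $o(k)\ne o(l)$, then $J_{kl}=0$. Otherwise the shared exponents $x$ are those with $x\ge a_k\vee a_l$ coordinatewise and $|x|\le N+\min(|a_k|,|a_l|)$. Put
$$H=|a_k\vee a_l|-\min(|a_k|,|a_l|)\ge\tfrac12\|a_k-a_l\|_1.$$
If $H>N$, then $J_{kl}=0$. If $H\le N$, then with $\eta=d/(2(N+d))$,

$$\frac{J_{kl}}P=\prod_{p=1}^d\Big(1-\frac{H}{N+p}\Big)\le e^{-dH/(N+d)}\le e^{-\eta\|a_k-a_l\|_1}.$$

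One of the two nodes, say $k$, is not on the other's path. It is hidden, and $\alpha_k$ enters $a_k$ but not $a_l$. Condition on all other exponents. For real $x$ we have $e^{-\eta|x|}+e^{-\eta|x+L|}\le1+e^{-\eta L}$. Also $dL\ge d$ and $2dL\ge N$, so $\eta L\ge1/6$. Therefore

$$\mathbb EJ_{kl}\le P\Big(\frac{1+e^{-1/6}}2\Big)^{d_0}\le Pe^{-d_0/13}\le\frac P{(s+1)^2}.$$

There are at most $\binom{s+1}2$ pairs, so some choice has $\sum J_{kl}<P$. This proves (10).

**Step 2: Recovering children.** Let $|S|\le s$, and let $S$ contain neither $j$ nor an ancestor of $j$. For almost every $\theta$,

$$\sum_{i\in\mathrm{ch}(j)}b_{ij}y_i\in W_S\quad\Longrightarrow\quad\mathrm{ch}(j)\subseteq S. \tag{11}$$

Indeed, neither $W_S$ nor the $y_i$ in this sum depend on the weights leaving $j$. Suppose a child lies outside $S$. For almost all values of the other weights, (10) shows that the weights leaving $j$ which satisfy the membership form a proper subspace. Fubini's theorem gives (11).

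**Step 3: Induction.** Take an equivalent acyclic model of order $N$ with $|V|$ nodes and fan-out at most $s$. Acyclicity gives $(y'_o)_o=1$. In the true model, $(y_o)_o=1$, while for $k\ne o$ the entry $(y_k)_o$ is zero or generically nonconstant. To see the latter, give the edges of one path from $k$ to $o$ weight $\xi_1$ and all other edges weight zero. So the bijection of Theorem 1 fixes $O$, and $\lambda_o=1$.

List the nodes so that children precede parents in $G'$. Suppose $\mathrm{ch}(k)\subseteq\mathrm{ch}'(k)$ for every $k$ before $j$. The earlier nodes are then closed under taking children in $G$, so none is an ancestor of $j$ in $G$. The set $S=\mathrm{ch}'(j)$ consists of earlier nodes. The two recursions (2) give

$$\lambda_j\sum_{i\in\mathrm{ch}(j)}b_{ij}y_i=\sum_{i\in S}\lambda_ib'_{ij}y_i\in W_S .$$

By (11), $\mathrm{ch}(j)\subseteq\mathrm{ch}'(j)$. Thus $E\subseteq E'$, which with Theorem 1 proves identification. The last assertion follows because every graph on $n$ nodes has fan-out at most $n$. ∎

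### A.5 PROOF OF THE LOWER BOUNDS (THEOREM 4)

Under either hypothesis, almost every $(g_1,\dots,g_s)\in R_N^s$ satisfies $\sum_kg_kR_N=R_{2N}$. One example suffices to show this. For $N=1$, include $1,\xi_1,\dots,\xi_d$.

For $s\ge2^d$, we use Fröberg et al. (2012, Corollary 1 and Remark 2). They prove that every form of degree $2N$ in $x_0,\dots,x_d$ is a combination of the $2^d$ forms $(x_0\pm x_1\pm\dots\pm x_d)^N$, with coefficients that are forms of degree $N$. Take real parts and set $x_0=1$.

Both graphs have a sensor $o$, hidden nodes $v_0,\dots,v_s,u,j$, the edges $v_k\to o$ for all $k$, and the edge $u\to v_0$. The children of $j$ are $v_1,\dots,v_s$ in $G$, and $v_0,\dots,v_{s-1}$ in $G'$. Only $G'$ has a hidden node with two parents, so the graphs are not isomorphic.

Use the same noises, and the same generic weights on the edges not leaving $j$. All total effects other than $y_j$ agree. In either graph, the weights leaving $j$ can make $y_j$ any element of $R_{2N}$, so it can be matched as well. ∎

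### A.6 PROOF OF THE FINITE-SAMPLE GUARANTEE (COROLLARY 1)

The bounded models on a fixed graph form a compact set, with the weak topology on the noise laws. Along a convergent sequence, the total effects converge for almost every $\xi$, and the noise characteristic functions converge locally uniformly. Dominated convergence shows that the observed law is continuous in $D$.

Up to isomorphism, only finitely many graphs in $\mathcal C$ are neither isomorphic to $G$ nor larger. None carries an equivalent model. Their bounded models therefore lie at distance at least some $\Delta>0$ from the true law $Q$.

For the empirical law $Q_m$, we have $\mathbb ED(Q_m,Q)^2\le1/m$, and changing one sample changes $D(Q_m,Q)$ by at most $2/m$. The bounded-differences inequality gives $D(Q_m,Q)\le\tau$ with probability at least $1-\delta$, as in Gretton et al. (2012). On that event $G$ is feasible. The stated sample size gives $2\tau<\Delta$, so none of those other graphs is feasible. Hence $\hat G\cong G$. ∎
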